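# Expiring opacity is undecidable with one clock and one rational parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duration of a computation may reveal that a private state was entered shortly before its end. Expiring execution-time opacity rules out such leaks. André, Lefaucheux and Marinho proved that the existence of a parameter valuation ensuring this property is undecidable for parametric timed automata (PTAs) with four clocks and two parameters, and for L/U-PTAs with four clocks and four parameters. We work in their model: dense time, rational-valued parameters, and guards affine in the parameters. We show that the problem is undecidable with *one clock and one parameter*, for both weak and full opacity. Neither number can be lowered. For L/U-PTAs, we obtain undecidability with one clock and two parameters, and with three clocks and a single upper-bound parameter. With integer-valued parameters and one clock, two parameters suffice, or three for L/U-PTAs. Finally, we show that without parameters the set of expiration dates ensuring full opacity is computable.

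## I. Introduction

An attacker who knows the model of a real-time system can learn about its behavior by measuring how long it runs. A designer may try to close this leak by tuning internal delays. We study whether such a tuning can be found algorithmically for timed automata (TAs) [AD94] whose delays are parameters [AHV93].

**Context and related works.** Opacity of TAs is undecidable when the attacker observes timed actions [Cas09]. It is decidable when only the total duration is observed, a setting called *execution-time opacity* (ET-opacity) [ALMS22]. Its weak and full versions are coNEXPTIME-complete [DL26].

André, Lefaucheux and Marinho [ALM23] added an expiration date $\Delta$ to the secret. For TAs, they compute the dates ensuring weak opacity and leave the full case open. For PTAs, they consider the *emptiness problem*, which asks whether no valuation and date make the system opaque. They prove it undecidable with 4 clocks and 2 parameters, and with 4 clocks and 4 parameters for the subclass of L/U-PTAs [HRSV02]. They leave open smaller numbers and integer-valued parameters.

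The closest later work is that of André, Arcile and Lefaucheux [AAL24], on non-expiring opacity with one clock and integer-valued parameters. Using parametric semilinear sets [Lef24] and Hilbert's tenth problem, they prove that full ET-opacity emptiness is undecidable for sufficiently many parameters. They also prove it decidable for one integer-valued parameter.

The reductions of [ALM23] start from reachability, which was recently shown undecidable with two clocks and two integer-valued parameters [Two26]. With one clock, however, reachability emptiness is decidable for any number of rational-valued parameters [ALM20].

**Contribution.** Over dense time and with the affine guards of [ALM23], we prove that weak and full expiring ET-opacity emptiness are undecidable for:

1. PTAs with **one clock and one rational-valued parameter** (Theorem 2, our main result);
2. PTAs with one clock and two integer-valued parameters (Corollary 1);
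3. L/U-PTAs with one clock and either two rational-valued or three integer-valued parameters (Theorem 3);
4. L/U-PTAs with three clocks and a single rational-valued upper-bound parameter (Theorem 4).

The first result is optimal: the problem is decidable without parameters, and a PTA without clocks has no timing constraints. All four results also hold for non-expiring opacity. The second one therefore closes the gap in [AAL24] between one parameter and sufficiently many. We also solve the computation problem left open for TAs (Theorem 1), by a short application of known results.

As in [AAL24], we describe durations by regular expressions and reduce from Hilbert's tenth problem. Two parameters are known to simulate many in parametric Presburger arithmetic [BGNW19], but that logic offers conjunction and many variables, whereas we have a single inclusion between sets of reals. Our idea is that one fraction $p=a/b$ can approximate a rotation of a torus of any dimension, through the residues of $a$ modulo several affine functions of $p$. An inclusion can constrain the first $p$ steps of this rotation, and such constraints can express Diophantine equations.

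**Outline.** Sections II and III give the definitions. Section IV treats TAs, Section V treats PTAs, and Section VI concludes.

## II. Preliminaries

We write $\mathbb N$, $\mathbb Q_+$ and $\mathbb R_+$ for the non-negative integers, rationals and reals. For $z\in\mathbb R$, let $\operatorname{fr}(z)\in[0,1)$ be its fractional part and $\|z\|$ its distance to $\mathbb Z$. Sums of sets are taken elementwise. Balls are closed and taken in the maximum norm.

A *guard* is a conjunction of constraints $x\bowtie\sum_i\alpha_ip_i+d$. Here $x$ is a clock, the $p_i$ are parameters, $\alpha_i,d\in\mathbb Z$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Definition 1 (PTA).** A PTA $\mathcal P$ has finite sets of locations, clocks, parameters and edges. It has an initial location $\ell_0$, a private location $\ell_{priv}$ and a final location $\ell_f$. Each location carries a guard, called its invariant. Each edge has a source, a target, a guard and a set of clocks to reset.

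We omit actions, which the attacker does not see. A valuation $v$ maps the parameters to $\mathbb Q_+$, or to $\mathbb N$ if they are said to be integer-valued. Substituting these values yields a TA $v(\mathcal P)$.

A run starts in $\ell_0$ with all clocks at $0$, and alternates real-valued delays with edges. During a delay all clocks grow at rate $1$. An edge can be taken when its guard holds, and it sets its reset clocks to $0$. Invariants must hold at all times. We consider runs that end at their first visit to $\ell_f$. The *duration* of a run is the sum of its delays.

## III. Expiring execution-time opacity problems

A run is *private* if it visits $\ell_{priv}$, and *public* otherwise. The *age* of a private run is the time between its last entry into $\ell_{priv}$ and its end.

Let $\Delta\in\mathbb R_+\cup\{+\infty\}$. We denote by $\mathit{Sec}_\Delta$ the set of durations of private runs of age at most $\Delta$. We denote by $\mathit{NSec}_\Delta$ the set of durations of runs that are public or have age greater than $\Delta$.

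**Definition 2 ([ALM23]).** A TA is *weakly $(\le\Delta)$-ET-opaque* if $\mathit{Sec}_\Delta\subseteq\mathit{NSec}_\Delta$. It is *fully $(\le\Delta)$-ET-opaque* if $\mathit{Sec}_\Delta=\mathit{NSec}_\Delta$.

Non-expiring ET-opacity is the case $\Delta=+\infty$.

> **The full (resp. weak) emptiness problem**
> INPUT: A PTA $\mathcal P$.
> PROBLEM: Is the set of pairs $(v,\Delta)$ for which $v(\mathcal P)$ is fully (resp. weakly) $(\le\Delta)$-ET-opaque empty?

> **The full (resp. weak) computation problem**
> INPUT: A PTA $\mathcal P$.
> PROBLEM: Compute this set of pairs.

For a TA, only $\Delta$ varies.

## IV. Expiring execution-time opacity in TAs

Let $\mathcal L$ be the first-order language of $(\mathbb R,\mathbb Z,0,1,+,\le)$. We use two known facts.

- The reachability relation between two locations of a TA is effectively definable in $\mathcal L$ [CJ99; FQSW20, Theorem 1].
- Truth of $\mathcal L$-sentences is decidable, and every bounded definable subset of $\mathbb R$ is a finite union of intervals with rational endpoints. Both follow from quantifier elimination [Wei99].

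**Theorem 1.** *The full computation problem is solvable for TAs. The finite dates ensuring full opacity form an interval, possibly empty, whose endpoints are rational or infinite.*

*Proof.* Move the invariants into the guards and delete the edges leaving $\ell_f$. Record in the locations whether $\ell_{priv}$ was visited. Add three clocks: one never reset, one reset on entering $\ell_{priv}$, and one reset on entering $\ell_f$. When the third clock is $0$ in $\ell_f$, the first holds the duration and, for a private run, the second holds the age. So "$t\in\mathit{Sec}_\Delta$" and "$t\in\mathit{NSec}_\Delta$" are effectively $\mathcal L$-formulas in $(t,\Delta)$. The set $D$ of finite dates ensuring full opacity is thus effectively definable.

The union $A=\mathit{Sec}_\Delta\cup\mathit{NSec}_\Delta$ does not depend on $\Delta$. Full opacity means that $\mathit{Sec}_\Delta=A$ and $\mathit{NSec}_\Delta=A$. The first condition is upward closed in $\Delta$ and the second is downward closed, so $D$ is an interval.

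We can decide whether $D$ is empty and whether it is bounded. Its finite endpoints are definable, hence rational. We find them by enumeration and test whether they belong to $D$. The case $\Delta=+\infty$ is one more $\mathcal L$-sentence. ∎

## V. Expiring execution-time opacity in PTAs

**Theorem 2.** *The full and weak emptiness problems are undecidable for PTAs with one clock and one rational-valued parameter. This remains true if $\Delta$ is fixed to any value in $\mathbb R_+\cup\{+\infty\}$.*

The proof has three steps. Section V-A expresses inclusions of sets of durations as opacity. Section V-B expresses constraints on rotations as inclusions. Section V-C expresses Diophantine equations as constraints on rotations.

### A. From inclusion to opacity

Let $f,f'$ range over affine functions of the parameters with rational coefficients. *Duration expressions* have the following atoms, whose values are intersected with $\mathbb R_+$:

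- singletons $\{f\}$ and open intervals $(f,f')$;
- tests $[f\ge0]$ and $[f>0]$, which denote $\{0\}$ if true and $\emptyset$ otherwise.

Expressions are built from atoms by union, sum and star, where $E^*$ is the set of finite sums of elements of $E$. We write $f\mathbb N$ for $\{f\}^*$ and $f\mathbb N_{>0}$ for $\{f\}+\{f\}^*$.

**Lemma 1.** *Given duration expressions $S$ and $U$, one can build a one-clock PTA $\mathcal P$ over the same parameters such that, for all $v$ and $\Delta$, both weak and full $(\le\Delta)$-ET-opacity of $v(\mathcal P)$ are equivalent to $S(v)\subseteq U(v)$.*

*Proof.* Read each expression as a regular expression over its atoms, and convert it into a finite automaton. Let every edge reset the clock $x$. Guard a singleton by $x=f$ and an interval by $f<x<f'$. Guard the two tests by $x=0\wedge x\le f$ and $x=0\wedge x<f$, respectively. The accepting paths then have exactly the durations denoted by the expression.

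From $\ell_0$, branch to a copy of $S$ and to two copies of $U$. One copy of $U$ leads directly to $\ell_f$. The other two branches lead to $\ell_{priv}$, which leads to $\ell_f$. All connecting edges have guard $x=0$.

Every private run has age $0$. Hence $\mathit{Sec}_\Delta=S\cup U$ and $\mathit{NSec}_\Delta=U$ for all $\Delta$. Finally, multiply all bounds by a common denominator of their coefficients, which only rescales time. ∎

### B. From rotations to inclusion

**Definition 3.** A *rotation system* consists of a dimension $k$, a finite non-empty set $\Gamma\subset\mathbb Q$ of thresholds, a rational $\kappa\in(0,1)$, and a set $G\subseteq\mathbb R^{\{1,\dots,k\}\times\Gamma}$. The set $G$ is given by a Boolean combination of linear inequalities with rational coefficients.

For a real $p>0$, the *signature* of $z\in\mathbb R^k$ is
$$\operatorname{sig}_p(z)=\big(\operatorname{fr}(z_i-\sigma/p)\big)_{i\le k,\ \sigma\in\Gamma}.$$
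A pair $(p,\xi)$ with $\xi\in\mathbb R^k$ is:

- a *solution* if $\operatorname{sig}_p(n\xi)\in G$ for all integers $1\le n\le p$;
- a *robust solution* if, for all integers $1\le n\le p+3$, the ball of radius $\kappa$ around $\operatorname{sig}_p(n\xi)$ lies in $G$, and $\|n\xi_i-\sigma/p\|\ge\kappa/p$ for all $i$ and $\sigma$.

The next lemma lets one fraction store arbitrarily many angles.

**Lemma 2.** *Let $\varphi_j(X)=X/(\pi_j(X+r_j))$ for $j$ in a finite set, where the $\pi_j$ are positive integers and the $r_j$ are distinct positive rationals. Let $I\subseteq(0,\infty)$ be a non-empty open interval, let $\xi_j\in\mathbb R$, and let $\eta>0$. There are fractions $a/b\in I$ in lowest terms, with $b$ arbitrarily large, such that $\|b\,\varphi_j(a/b)-\xi_j\|<\eta$ for all $j$.*

*Proof.* Pick a transcendental $w\in I$. The functions $1$, $X$ and $\varphi_j$ are linearly independent, because the $\varphi_j$ have distinct poles. Hence $1$, $w$ and the $\varphi_j(w)$ are linearly independent over $\mathbb Q$.

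Vinogradov's theorem [Vin54] states that, for irrational $z$, the numbers $bz$ with $b$ prime are equidistributed modulo $1$. By Weyl's criterion, the vectors $(bw,(b\varphi_j(w))_j)$ with $b$ prime are then equidistributed modulo $1$. So, for any $\eta'>0$, there are arbitrarily large primes $b$ and integers $a$ with
$$|bw-a|<\eta'\quad\text{and}\quad\|b\varphi_j(w)-\xi_j\|<\eta'\ \text{ for all }j.$$
The mean value theorem gives $|b\varphi_j(a/b)-b\varphi_j(w)|=O(\eta')$ uniformly in $b$, so a small $\eta'$ gives the required bound. For large $b$, the fraction $a/b$ lies in $I$ and is not an integer. As $b$ is prime, it is in lowest terms. ∎

**Proposition 1.** *Given a rotation system and an integer $p_0$, one can compute duration expressions $S,U$ in one parameter $p$ such that:*

1. *if $S(p)\subseteq U(p)$ for some $p\in\mathbb Q_+$, then the system has a solution $(p,\xi)$ with $p\ge p_0$;*
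2. *if the system has robust solutions with arbitrarily large first component, then $S(p)\subseteq U(p)$ for some $p\in\mathbb Q_+$.*

*Proof.* We list finitely many boxes that the rotation must avoid, and encode each box by an offset of the durations in $S$. An offset selects only one threshold at a time. We therefore give each angle one copy per threshold, and force the copies to agree with the original.

**Forbidden boxes.** Let $J$ consist of the *main* indices $i\in\{1,\dots,k\}$ and the *copies* $(i,\sigma)$ with $\sigma\in\Gamma$. For $s\in\Gamma$, put $s_j=s$ if $j$ is main, and $s_j=\sigma$ if $j=(i,\sigma)$.

Put $\gamma=\kappa/20$ and $\delta=\kappa/10$. Choose distinct primes $\pi_j\ge1/\gamma$ for $j\in J$, and let $Q$ be their product. A *cell* is a tuple of integers $h=(h_j)_{j\in J}$ with $0\le h_j<\pi_j$. Write
$$K_j(h)=[h_j/\pi_j,\ (h_j+1)/\pi_j],\qquad \hat h=\big(h_{(i,\sigma)}/\pi_{(i,\sigma)}\big)_{i,\sigma}.$$
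A pair $(h,s)$ with $s\in\Gamma$ is *forbidden* if at least one of the following holds:

- (a) $|h_i/\pi_i-\hat h_{i,s}|>4\gamma$ for some main index $i$;
- (b) the ball of radius $\kappa/2$ around $\hat h$ is not contained in $G$.

Both conditions are decidable in linear real arithmetic.

**Offsets.** Fix an integer $R\ge\max_{\sigma\in\Gamma}|\sigma|$. Put $\lambda=\delta/(2Q)$ and $C=\lceil2R/\lambda\rceil+Q$. Define
$$(o_j,\lambda_j)=\begin{cases}(-R,\lambda)&\text{if $j$ is main,}\\(\sigma,\lambda')&\text{if }j=(i,\sigma).\end{cases}$$
Here $\lambda'\in(0,\delta/(2C)]$ is a rational chosen so that the numbers $r_j=\pi_j\lambda_j$ are pairwise distinct.

For each pair $(h,s)$, the Chinese remainder theorem gives an integer $c=c(h,s)$ with
$$c\equiv-h_j\pmod{\pi_j}\ \text{ for all }j,\qquad (s+R)/\lambda\le c<(s+R)/\lambda+Q.$$
Then $0\le c\le C$, and for every $j\in J$,
$$0\le o_j+c\lambda_j-s_j\le\delta/2.\tag{1}$$

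**The expressions.** Define the affine functions
$$T_j=\pi_j(p+r_j),\qquad w_j^-=\pi_j(o_j-\delta),\qquad w_j^+=p+r_j+\pi_j(o_j+\delta).$$
Compute an integer $p_1\ge\max(p_0,10)$ such that, for all $p\ge p_1$ and all $j$,
$$w_j^-<p,\qquad 0\le w_j^+<T_j+w_j^-,\qquad (R+1)r_j/p\le\delta/2.\tag{2}$$
Let
$$S=\{1\}\cup\bigcup_{(h,s)\text{ forbidden}}\big(\{c(h,s)\,p\}+\mathbb N_{>0}\big),\qquad U=[p-p_1\ge0]+\Big(U_0\cup U_1\cup\bigcup_{j\in J}V_j\Big),$$
where
$$U_0=p\mathbb N+(0,p),\qquad U_1=\{Cp\}+(p+1)\mathbb N_{>0}+p\mathbb N,\qquad V_j=T_j\mathbb N+(w_j^+,\ T_j+w_j^-).$$

If $p<p_1$, then $U$ is empty and the inclusion fails. Now let $p=a/b\ge p_1$ be in lowest terms. We determine which elements of $S$ each part of $U$ covers.

*The set $U_0$* consists of the non-negative reals that are not multiples of $p$. In particular it contains $1$. An integer lies in $p\mathbb Z$ exactly when it is a multiple of $a$. Hence $S\setminus U_0$ consists of the numbers
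$$t=cp+na=(c+nb)p,\qquad n\ge1,\quad c=c(h,s),\quad(h,s)\text{ forbidden}.\tag{3}$$

*The set $U_1$* limits the range of $n$. A number $Cp+u(p+1)+u'p$ is a multiple of $p$ exactly when $a$ divides $u$. Since $a(p+1)=(a+b)p$, the number $t$ in (3) lies in $U_1$ if and only if $c+nb\ge C+a+b$. Consequently,
$$n\le p\implies t\notin U_1,\qquad\quad(n\ge p+2\text{ and }b\ge C)\implies t\in U_1.\tag{4}$$

*The set $V_j$* tests the angle $\omega_j=a/T_j$. Since $t\ge a\ge p>w_j^-$, we have $t\notin V_j$ if and only if $t\in[w_j^-,w_j^+]+T_j\mathbb Z$. Moreover,
$$\frac t{T_j}=n\omega_j+\frac c{\pi_j}-\frac{c\lambda_j}{p+r_j}.$$
So $t\notin V_j$ if and only if
$$n\omega_j\in\Big[\frac{h_j}{\pi_j}+\frac{o_j+c\lambda_j-\delta}{p+r_j},\ \ \frac{h_j+1}{\pi_j}+\frac{o_j+c\lambda_j+\delta}{p+r_j}\Big]+\mathbb Z.$$
By (2), replacing $p+r_j$ by $p$ moves each endpoint by at most $\delta/(2p)$. Together with (1), this gives
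$$n\omega_j-s_j/p\in K_j(h)+\mathbb Z\implies t\notin V_j,\tag{5}$$
$$t\notin V_j\implies\operatorname{dist}\big(n\omega_j-s_j/p,\ K_j(h)+\mathbb Z\big)\le2\delta/p.\tag{6}$$

**Proof of item 1.** Assume $S(p)\subseteq U(p)$, so that $p\ge p_1$. Let $\xi_i=\omega_i$ for each main index $i$, and fix $1\le n\le p$. For $s\in\Gamma$, define a cell $h^s$ by
$$h^s_j=\lfloor\pi_j\operatorname{fr}(n\omega_j-s_j/p)\rfloor.$$
If $(h^s,s)$ were forbidden, then (3), (4) and (5) would give an element of $S\setminus U$. So none of these pairs is forbidden.

The vector $\hat h=\widehat{h^s}$ does not depend on $s$. For each $\sigma\in\Gamma$, the failure of (a) for $(h^\sigma,\sigma)$ gives
$$|\operatorname{fr}(n\xi_i-\sigma/p)-\hat h_{i,\sigma}|\le5\gamma\le\kappa/2.$$
The failure of (b) then gives $\operatorname{sig}_p(n\xi)\in G$.

**Proof of item 2.** Take a robust solution $(p^*,\xi)$ with $p^*\ge p_1$, and put $\xi_{(i,\sigma)}=\xi_i$. In the notation of Lemma 2, $\omega_j=b\varphi_j(a/b)$. Apply that lemma to a short interval just above $p^*$. We obtain $p=a/b\in(p^*,p^*+1)$ with $b\ge C$ such that
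$$\big\|(n\omega_j-\sigma/p)-(n\xi_j-\sigma/p^*)\big\|\le\delta/p^*$$
for all $j\in J$, $\sigma\in\Gamma$ and $1\le n\le p^*+3$.

Suppose that some $t$ lies in $S(p)\setminus U(p)$. It has the form (3) for a forbidden pair $(h,s)$, and $n<p+2<p^*+3$ by (4). By (6), each number $z_j=n\xi_j-s_j/p^*$ is within $3\delta/p^*$ of $K_j(h)+\mathbb Z$.

Robustness gives $\|z_j\|\ge\kappa/p^*>3\delta/p^*$. Hence $\operatorname{fr}(z_j)$ is within $3\delta/p^*\le\gamma$ of $K_j(h)$ itself, and
$$|\operatorname{fr}(z_j)-h_j/\pi_j|\le2\gamma\quad\text{for all }j\in J.$$
Since $z_i=z_{(i,s)}$, condition (a) fails. Since $\hat h$ is within $2\gamma\le\kappa/2$ of $\operatorname{sig}_{p^*}(n\xi)$, condition (b) fails too. So $(h,s)$ is not forbidden, a contradiction. ∎

### C. From Diophantine equations to rotations

A *harmonic system* is a finite set of equations in unknowns $X_i$. Each equation is either *linear*, $\sum_ic_iX_i=c_0$ with integer coefficients, or *harmonic*, $1/X_i+1/X_j=1/X_l$. The next lemma uses the classical way of recovering products from reciprocals, as in Hua's identity.

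**Lemma 3.** *Given an integer polynomial $F$, one can compute a harmonic system such that:*

1. *if the system has a solution in positive integers, then $F$ has an integer zero;*
2. *if $F$ has an integer zero, then for every bound the system has an integer solution whose entries all exceed that bound.*

*Proof.* Replace each variable of $F$ by a difference of two unknowns. Naming the monomials and their partial products turns $F=0$ into one linear equation and some equations $W=XY$.

Let $P(X)=X(X+1)$. Then $W=XY$ is equivalent to $P(X+Y)=P(X)+P(Y)+2W$. In turn, $Z=P(X)$ is expressed by $X'=X+1$ and $1/Z+1/X'=1/X$.

The two unknowns of a difference can be increased together. Every auxiliary unknown is at least as large as one of the original unknowns. This gives item 2. ∎

**Proposition 2.** *Given an integer polynomial $F$, one can compute a rotation system and an integer $p_0$ such that:*

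1. *if the system has a solution $(p,\xi)$ with $p\ge p_0$, then $F$ has an integer zero;*
2. *if $F$ has an integer zero, then the system has robust solutions with arbitrarily large $p$.*

*Proof.* Take the harmonic system of Lemma 3. We represent $X_i$ by an angle close to $X_i/m$, for a common integer $m$. This angle first reaches the position $1/m$ after $Y_i$ steps, and we force $X_iY_i=m+1$. Adding angles then expresses the linear equations, and adding numbers of steps expresses the harmonic ones.

**The system.** Let $H\ge1$ be an integer bounding $|c_0|+\sum_i|c_i|$ in every linear equation. Put
$$\varepsilon=\frac1{1000H},\qquad\kappa=\frac\varepsilon{20H},\qquad p_0=\varepsilon^{-2},$$
and write $q=2p/3$. The coordinates of $\xi$, called *angles*, are:

- $\theta$ and $\tau$;
- $\alpha_i$ and $\beta_i$ for each unknown $X_i$;
- $\zeta_e$ for each harmonic equation $e$.

At step $n$, for an angle $\alpha$ and $r\in\{0,1\}$, we use the notation
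$$\begin{aligned}
\alpha\sim r&\iff n\alpha\in\big[(r-\tfrac23)/q,\ (r+\tfrac23)/q\big)+\mathbb Z,\\
\alpha\approx r&\iff n\alpha\in\big[(r-\varepsilon)/q,\ (r+\varepsilon)/q\big)+\mathbb Z,\\
\langle\alpha\rangle&=\operatorname{fr}\big(n\alpha-(\tfrac14-\varepsilon)/q\big).
\end{aligned}$$
A step is *early* if $\langle\theta\rangle\le1/8$, and *late* otherwise. We impose the following rules at every step, for all unknowns and all equations.

- **R1.** $\langle\theta\rangle\le3/8+\varepsilon$ and $\|\langle\tau\rangle-4\langle\theta\rangle\|\le\varepsilon$.
- **R2.** If $\tau\sim0$, then $\tau\approx0$ and $\alpha_i\approx0$.
- **R3.** If $\alpha_i\sim0$, then $\tau\approx0$.
- **R4.** If $\tau\sim1$ at a late step, then $\beta_i\approx0$.
- **R5.** $\|\langle\alpha_i\rangle-\langle\beta_i\rangle\|\le\varepsilon$.
- **R6.** If $\alpha_i\sim1$, then $\langle\tau\rangle\le1/10$.
- **R7.** If $\alpha_i\sim1$ at an early step, then $\beta_i\approx0$.
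- **R8.** For a linear equation, $\|\sum_ic_i\langle\alpha_i\rangle-c_0\langle\tau\rangle\|\le\varepsilon$.
- **R9.** For a harmonic equation $e:\ 1/X_i+1/X_j=1/X_l$:
  - if $\alpha_i\sim1$ at a late step, then $\zeta_e\approx0$;
  - if $\alpha_j\sim1$ at an early step, then $\zeta_e\approx1$;
  - if $\zeta_e\sim1$ at a late step, then $\alpha_l\approx1$.

To obtain a rotation system, take
$$\Gamma=\tfrac32\cdot\{\pm\tfrac23,\ 1\pm\tfrac23,\ \pm\varepsilon,\ 1\pm\varepsilon,\ \tfrac14-\varepsilon\}.$$
Each $\langle\alpha\rangle$ is an entry of the signature. For thresholds $\sigma<\sigma'$ and $p\ge p_0$, we have
$$\operatorname{fr}(z-\sigma'/p)-\operatorname{fr}(z-\sigma/p)=\begin{cases}1-(\sigma'-\sigma)/p&\text{if }z\in[\sigma/p,\sigma'/p)+\mathbb Z,\\-(\sigma'-\sigma)/p&\text{otherwise.}\end{cases}\tag{7}$$
We express $\sim$ and $\approx$ by requiring this difference to exceed $1/2$. Let $G$ be the set of vectors with entries in $[-1,2]$ that satisfy the rules. On this bounded domain, each condition $\|\cdot\|\le\varepsilon$ is a finite Boolean combination of linear inequalities.

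**Proof of item 1.** Let $(p,\xi)$ be a solution with $p\ge p_0$, and let $N=\lfloor p\rfloor$. Angles matter only modulo $1$, so we may choose their representatives. We use the following observation.

> Let $I\ni0$ be an interval of length less than $1/2$. If $z\in I$ and $nz\in I+\mathbb Z$ for all $1\le n\le N$, then $Nz\in I$.

Indeed, if $nz\in I$ and $(n+1)z=w+l$ with $w\in I$ and $l\in\mathbb Z$, then $|l|\le|nz-w|+|z|<1$.

Modulo $1$, $\langle\alpha\rangle$ differs from $n\alpha$ by at most $1/(4q)$. So R1, R5 and R8 give $\|nz\|\le2\varepsilon$ for all $n\le N$ and each $z$ listed below. By the observation,
$$\|z\|\le2\varepsilon/q\quad\text{for }z=\tau-4\theta,\quad z=\alpha_i-\beta_i,\quad z=\textstyle\sum_ic_i\alpha_i-c_0\tau.\tag{8}$$

*Step 1: a common denominator.* By R1, $n\theta\in[(\frac14-\varepsilon)/q,\ \frac38+2\varepsilon]+\mathbb Z$ for $1\le n\le N$. The observation, with $I=[0,\frac38+2\varepsilon]$, lets us assume
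$$(\tfrac14-\varepsilon)/q\le\theta\le(\tfrac38+2\varepsilon)/N\le(\tfrac14+2\varepsilon)/q.$$
By (8), we may then assume $|q\tau-1|\le10\varepsilon$. Let $m$ be an integer nearest to $1/\tau$. Then $0.98q\le m\le1.02q$. All steps $n\le m/3$ are early, and all steps with $m\le n\le p$ are late.

Since $|m\tau-1|\le\tau/2<2/(3q)$, we have $\tau\sim0$ at step $m$. By R2, $|m\tau-1|\le\varepsilon/q$, and $|m\alpha_i-X_i|\le\varepsilon/q$ for some integers $X_i$. Choose the representatives of the $\alpha_i$ so that $|X_i|\le m/2$. For $1\le n\le p$, we get
$$|n\tau-n/m|\le2\varepsilon/q,\qquad|n\alpha_i-nX_i/m|\le2\varepsilon/q.\tag{9}$$
Therefore, at step $n$ and for $r\in\{0,1\}$,
$$\tau\sim r\iff n\equiv r\pmod m,\qquad\alpha_i\sim r\iff nX_i\equiv r\pmod m.\tag{10}$$
Rule R3 at step $m/\gcd(X_i,m)$ shows that $X_i$ is coprime to $m$. Let $Y_i\in\{1,\dots,m-1\}$ be its inverse modulo $m$.

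*Step 2: a second denominator.* Put $B=m+1$. By (8), we may assume $|\alpha_i-\beta_i|\le2\varepsilon/q$. Rule R4 at step $B$ gives an integer $X_i'$ with $|B\beta_i-X_i'|\le\varepsilon/q$. With (9), this yields
$$|X_i-X_i'+X_i/m|=|BX_i/m-X_i'|\le(2B+3)\varepsilon/q\le3\varepsilon.$$
Since $|X_i/m|\le1/2$, it follows that $X_i'=X_i$ and $|X_i|\le3\varepsilon m$.

*Step 3: $X_iY_i=B$.* At step $Y_i$ we have $\alpha_i\sim1$. By (9), the number $Y_i\tau-(\frac14-\varepsilon)/q$ lies in $(0,1)$, so it equals $\langle\tau\rangle$. Rule R6 thus gives $Y_i\le m/9$.

The step $Y_i$ is therefore early, and R7 gives $\|Y_i\beta_i\|\le\varepsilon/q$. Hence $\|X_iY_i/B\|\le2\varepsilon/q<1/B$, so $B$ divides $X_iY_i$. Also $X_iY_i\equiv1\equiv B\pmod m$. Thus $mB$ divides $X_iY_i-B$, whose absolute value is at most $m^2/18+B<mB$. We conclude that $X_iY_i=B$. In particular $X_i>0$.

*Step 4: linear equations.* By (8) and (9), the integer $E=\sum_ic_iX_i-c_0$ satisfies $\|E/m\|\le2(H+1)\varepsilon/q<1/m$. So $m$ divides $E$. Since $|E|\le3\varepsilon Hm+H<m$, we get $E=0$.

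*Step 5: harmonic equations.* Consider $e$ as in R9. We have $\zeta_e\approx0$ at the late step $m+Y_i$, and $\zeta_e\approx1$ at the early step $Y_j$. Adding these positions gives $\zeta_e\sim1$ at the late step $m+Y_i+Y_j\le11m/9\le p$.

By R9 and (10), $Y_i+Y_j\equiv Y_l\pmod m$. Both sides lie in $(0,m)$, so they are equal. Dividing by $B$ gives $1/X_i+1/X_j=1/X_l$.

The $X_i$ thus solve the harmonic system in positive integers, and $F$ has an integer zero.

**Proof of item 2.** Fix a solution of the harmonic system with all $X_i\ge4/\varepsilon$. Let $B$ be a large multiple of $\prod_iX_i^2$. Put $q=m=B-1$ and $p=3m/2$. Put $Y_i=B/X_i$, so that $Y_i\le\varepsilon m/2$. Define
$$\theta=\frac1{4m},\qquad\tau=\frac1m,\qquad\alpha_i=\frac{X_i}m,\qquad\beta_i=\frac{X_i}B.$$
For $e$ as in R9, let $M=m+Y_i$. Every prime factor of $B$ divides $Y_i$, so it does not divide $M=B+Y_i-1$. Hence $Y_j$ has an inverse $u_e$ modulo $M$. Put $\zeta_e=u_e/M$.

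Every angle $\alpha$ other than $\theta$ has been written as $u/D$ with $m\le D\le(1+\varepsilon/2)m$. In units of $1/q$, its positions are the numbers $\nu m/D$ with $\nu\equiv nu\pmod D$, and $|\nu m/D-\nu|\le|\nu|\varepsilon/2$. So both $\alpha\sim r$ and $\alpha\approx r$ are equivalent to $nu\equiv r\pmod D$.

These positions are at distance at least $\varepsilon/2$ from $\frac23\Gamma$. So are the positions of $\theta$, which are multiples of $1/4$. This gives the margin $\kappa/p$ required by Definition 3.

Now let $1\le n\le p+3<2m$. We check the rules.

- We have $\langle\theta\rangle\le3/8+O(1/m)$, and the quantities $\|\cdot\|$ in R1, R5 and R8 are $O(1/m)$. The constants do not depend on $n$ or $B$. For large $B$, these rules hold with slack $\varepsilon/2$.
- Each of $\tau\sim0$ and $\alpha_i\sim0$ holds exactly at $n=m$. This gives R2 and R3.
- The condition $\tau\sim1$ holds exactly at the early step $1$ and the late step $B$. This gives R4.
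- The condition $\alpha_i\sim1$ holds exactly at the early step $Y_i$ and the late step $m+Y_i$. At both steps $\langle\tau\rangle\le\varepsilon/2$, and $Y_i\beta_i=1$. This gives R6 and R7.
- We have $\zeta_e\approx0$ at step $M$. Both $\zeta_e\sim1$ and $\zeta_e\approx1$ hold exactly at the early step $Y_j$ and the late step $M+Y_j=m+Y_l$. This gives R9.

Finally, perturb the signature by at most $\kappa$. By (7), no condition $\sim$ or $\approx$ changes. Every other linear form changes by at most $(H+5)\kappa\le\varepsilon/2$. Whenever a rule depends on the step being early or late, $\langle\theta\rangle$ is within $\varepsilon$ of $0$ or $1/4$, hence far from $1/8$. All rules therefore still hold, and the solution is robust. ∎

### D. The full class of PTAs

*Proof of Theorem 2.* Given an integer polynomial $F$, apply Proposition 2 and then Proposition 1. We obtain expressions $S,U$ such that $S(p)\subseteq U(p)$ for some $p\in\mathbb Q_+$ if and only if $F$ has an integer zero. The latter property is undecidable [Mat70]. Lemma 1 turns the inclusion into weak or full opacity of a one-clock PTA, whatever the value of $\Delta$. ∎

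**Corollary 1.** *The full and weak emptiness problems are undecidable for PTAs with one clock and two integer-valued parameters, also for any fixed $\Delta$.*

*Proof.* In the expressions above, replace each affine function $\alpha p+d$, including the constant ones, by $\alpha p'+dp''$. Add the test $[p''-1\ge0]$ as a summand to $U$.

If $p''=0$, then $U$ is empty and $S$ is not. Otherwise, the new sets are the old ones at $p=p'/p''$, scaled by $p''$. Lemma 1 concludes the proof. ∎

### E. The subclass of L/U-PTAs

We read an equality as two inequalities, so that every constraint bounds a clock from above or from below.

**Definition 4 ([HRSV02]).** A parameter is an *upper-bound parameter* if its coefficient is non-negative in all upper bounds and non-positive in all lower bounds. It is a *lower-bound parameter* if the opposite signs hold. An *L/U-PTA* is a PTA in which every parameter is of one of these two kinds.

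The next proof adapts the method of [JLR15, ALM23], which splits each parameter in two and rejects the valuations where the halves differ. With affine guards, one additional parameter is enough.

**Theorem 3.** *The full and weak emptiness problems are undecidable for one-clock L/U-PTAs with two rational-valued parameters, and for those with three integer-valued parameters. This also holds for any fixed $\Delta$.*

*Proof.* Take $S,U$ from the proof of Theorem 2 or of Corollary 1. Add a parameter $\bar p$, and let $g$ be the sum of the old parameters minus $\bar p$. Define
$$S'=[g>0]\cup\{1\}\cup(\{2\}+S),\qquad U'=[g\ge0]+\big(\{1\}\cup(\{2\}+U)\big),$$
and apply Lemma 1 to $S'$ and $U'$.

Let $K$ be an integer bounding the absolute values of all coefficients in the resulting PTA. In every copy of the automata for $S$ and $U$, add $Kg$ to each upper bound and subtract $Kg$ from each lower bound. The two new tests use $g$ only as an upper bound. So the old parameters are now upper-bound parameters, and $\bar p$ is a lower-bound parameter.

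There are three cases.

1. If $g<0$, there is no public run, but there is a private one.
2. If $g>0$, there is a private run of duration $0$, but no such public run.
3. If $g=0$, the guards are unchanged, and opacity is equivalent to $S\subseteq U$.

All private runs have age $0$, so both forms of opacity fail in the first two cases. Every valuation of the old parameters extends to one with $g=0$, which completes the reduction. ∎

With three clocks, lower-bound parameters are not needed. The proof uses an extremal duration to force a faithful simulation of a counter machine. Extremal weights play a similar role for weighted automata [ABK11].

**Theorem 4.** *The full and weak emptiness problems are undecidable for L/U-PTAs with three clocks and a single rational-valued upper-bound parameter, also for any fixed $\Delta$.*

*Proof.* Let $\mathcal M$ be a deterministic two-counter machine that starts with zero counters, decrements only positive counters, and empties them before halting. Halting is undecidable for such machines [Min67]. We build two automata over the clocks $x_1,x_2,x_3$, with sets of durations $U$ and $S$.

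*The automaton for $U$.* A *round of type $i$* resets each clock exactly once, in any order. The reset of $x_i$ has guard $2\le x_i\le2+p$. The reset of each other clock $x_j$ has guard $x_j=2$.

After $r$ rounds, the last reset of $x_j$ took place at some time $2r+d_j$, where
$$d_j\ge0,\qquad d_1+d_2+d_3\le rp.$$
The last inequality is an equality exactly when every round used the value $2+p$. We then call the run *tight*. The locations can record which $d_j$ are equal after each round, since two resets are simultaneous exactly when the clock reset first is still $0$ at the second reset.

Represent counter $j\in\{1,2\}$ by $(d_j-d_3)/p$. An increment is a round of type $j$. A decrement is a round of type $3-j$ followed by a round of type $3$. A zero test checks whether $d_j=d_3$. For $p>0$, a tight run simulates $\mathcal M$ faithfully.

After the halting state, the automaton performs one or more triples of rounds of types $1,2,3$. It then accepts under the guard $x_1=x_2=x_3=0$. Its durations thus have the form $2r+d$ with $r\ge1$ and $0\le d\le rp/3$. We also add a run of duration $0$, guarded by $x_1=0\wedge x_1<p$.

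*The automaton for $S$.* It has a run of duration $0$, and a run of duration $1$ guarded by $x_1=1\wedge x_1<p$. Its main branch alternates between resetting $x_1$ when $x_1=6$ and resetting $x_2$ when $6\le x_2\le6+p$. After a reset of $x_2$ at which $x_1\ge1$, it may continue with resets of $x_2$ only, and accept when $x_2=0$. For $0<p\le1$, the durations of this branch are exactly
$$\{6e+d:\ e\in\mathbb N,\ 1\le d\le ep\}.$$
Each of them is obtained by resetting $x_2$ every $6+d/e$ time units.

Combine the two automata as in Lemma 1. Then $p$ occurs only in upper bounds, and both forms of opacity are equivalent to $S\subseteq U$. We show that this holds for some $p$ if and only if $\mathcal M$ halts.

($\Rightarrow$) The durations $0$ and $1$ force $0<p\le1$. Let $e=\lceil1/p\rceil$, so that $1\le ep<2$. The duration $t=6e+ep$ lies in $S$, so it is the duration $2r+d$ of a run with $r$ rounds. From $t<6e+2$ we get $r\le3e$. From $3e(2+p/3)=t\le r(2+p/3)$ we get $r\ge3e$. Hence $d=rp/3$, the run is tight, and $\mathcal M$ halts.

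($\Leftarrow$) The halting computation ends with zero counters, so it uses the same number $e_0$ of rounds of each type. Choose a rational $p\in(0,1]$ with $3e_0p<1$. The tight simulation is feasible, because the $d_j$ differ by less than $1$ and so consecutive rounds do not overlap.

Let $1\le d\le ep$. Then $e>e_0$. Follow the simulation with $e-e_0$ triples of rounds, each round using the value $2+(d-e_0p)/(e-e_0)\in[2,2+p]$. This run has duration $6e+d$. Since also $0\in U$, we have $S\subseteq U$. ∎

**Corollary 2.** *For the classes of Theorems 2–4 and Corollary 1, no algorithm solves the full or weak computation problem in a representation whose emptiness is decidable.*

## VI. Conclusion and perspectives

**Conclusion.** With rational-valued parameters, the decidability of expiring ET-opacity emptiness for general PTAs is now settled for every number of clocks and parameters. Without parameters, the emptiness and computation problems are solvable. With one clock and one parameter, they are not.

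**Summary.** The table lists the pairs (clocks, parameters) for which emptiness is proved undecidable.

| Class | Parameter values | [ALM23], [AAL24] | This paper |
|---|---|---|---|
| PTA | rational | (4, 2) | **(1, 1)** |
| PTA | integer | (1, sufficiently many), non-expiring | **(1, 2)** |
| L/U-PTA | rational | (4, 4) | **(1, 2)** and **(3, 1)** |
| L/U-PTA | integer | not treated | **(1, 3)** |

**Perspectives.** We do not settle L/U-PTAs with one parameter and at most two clocks, nor PTAs with two clocks and one integer-valued parameter. The proof of Theorem 2 also relies on exact delays and unbounded execution times. It would be interesting to know whether an attacker with limited precision restores decidability.
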